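# The $l_p$ Weiszfeld Map Is Finite-to-One for All but Finitely Many $p$ at Each Problem Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Weiszfeld procedure for the minisum location problem with $m$ demand points in $\mathcal R^N$ and $l_p$ distances may fail when an iterate lands on a singular point. Brimberg and Chen stated that the starting points leading to this event form a set of measure zero. We prove a much finer property, assuming as they do that no coordinate is the same at all demand points. For each $m$ and $N$ there is a finite set of exponents, all algebraic of degree at most $N$, outside which the iteration map is finite-to-one, with a uniform bound, for all positions and weights. For the nonexceptional exponents, only countably many starting points ever reach a demand point. The whole bad set is then countable if $p>2$, while if $p<2$ the starting points for which at least $k$ coordinates get stuck form a set of Hausdorff dimension exactly $N-k$. Exceptions do occur: for $p=3$ a manifold of dimension $N-2$ can be sent to a nonoptimal demand point in one step. This refutes the claim that the bad set is denumerable for every $p>2$.

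**Keywords**—Minisum location problem, Weiszfeld procedure, $l_p$ norm, Singular points, Ax's theorem, O-minimality.

## 1. INTRODUCTION

In the single facility minisum problem, or Fermat–Weber problem, we are given distinct demand points $a_i=(a_{i1},\dots,a_{iN})^\top\in\mathcal R^N$ and weights $w_i>0$, $i=1,\dots,m$. A facility is to be placed so as to solve

$$
\min_x\; W(x)=\sum_{i=1}^m w_i\,l_p(x-a_i),\qquad l_p(z)=\Big[\sum_{t=1}^N|z_t|^p\Big]^{1/p},\quad p\ge1. \tag{1}
$$

The classical solution method is the fixed-point iteration of Weiszfeld [1]. Kuhn [2] proved its convergence for $p=2$, and Brimberg and Love [3] for $1\le p\le2$; see [4] for a survey. Both results require that no iterate be a singular point of the iteration functions. One can remove this requirement by smoothing the distances [5,6] or by taking a different step at singular iterates [7]. For the unmodified procedure, the question is how many starting points are "bad", in the sense that some iterate is singular.

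For Euclidean distances, Kuhn claimed that the bad set is denumerable. Chandrasekaran and Tamir [8] gave counterexamples, and conjectured that the claim holds for starting points in the affine hull of the data. Brimberg's proof of this conjecture [9] was challenged by Cánovas, Cañavate and Marín [10] and then revised in [11]. We do not treat the Euclidean case here.

For general $p$, the closest earlier work is that of Brimberg and Chen [12]. Their main theorem states that the bad set has measure zero for every $p\ge1$, and case (c) of its proof adds that the set is denumerable when $p>2$. Two steps there are incomplete. The Jacobian determinant is not shown to be nonzero anywhere. Also, the inverse function theorem is applied at preimages of singular points, although these may be critical points. We shall see that the denumerability claim is in fact false.

Our objective is to control the preimage of every point. We show that for each $m$ and $N$ there is a finite set $E(m,N)$ of algebraic numbers of degree at most $N$, outside which the iteration map is finite-to-one for all data. The only assumption is that no coordinate is constant on the demand points, which may even be collinear. For $p\notin E(m,N)$, taking preimages never increases Hausdorff dimension. It follows that only countably many starting points reach a demand point. For $p<2$, we also obtain the exact dimension of the set of starting points for which at least $k$ coordinates get stuck.

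For the exceptional exponents other than $2$, we show that the bad set has dimension at most $N-1$. At $p=3$ this needs an explicit condition, which almost all weights satisfy. Finally, two examples with $p=3$ show that the exceptional set cannot be dispensed with.

The main tools are Ax's theorem on functional transcendence [13] and the o-minimality of the real exponential function [14,15]. The idea of studying irrational powers through Ax's theorem, by comparing dimensions over $\mathbb Q$ and over the field generated by the exponent, comes from the work of Zilber [16] and of Bays, Kirby and Wilkie [17]. Related recent applications are [18,19]. The step specific to our problem is to show that an infinite preimage makes every conjugate of $p-1$ a root of one nonzero polynomial of degree at most $N$.

## 2. REVIEW OF THE PROCEDURE AND BACKGROUND RESULTS

Let $A_t=\{a_{1t},\dots,a_{mt}\}$. As in [12], we assume throughout that each $A_t$ has at least two elements, since a constant coordinate can be removed from the problem. Put $u_{it}=|x_t-a_{it}|$, $d_i=l_p(x-a_i)$, and

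$$
y_{it}=w_i\,u_{it}^{\,p-2}\,d_i^{\,1-p},\qquad s_t=\sum_{i=1}^m y_{it},\qquad f_t(x)=\frac1{s_t}\sum_{i=1}^m y_{it}\,a_{it}. \tag{2}
$$

The procedure is $x^{q+1}=T(x^q)$, $q=0,1,2,\dots$, where $T$ and the singular set $S$ are defined as follows [3,12].

(a) For $1\le p<2$, $T_t(x)=f_t(x)$ if $x_t\notin A_t$, and $T_t(x)=x_t$ otherwise. Here $S=\{x\mid x_t\in A_t\text{ for some }t\}$.

(b) For $p\ge2$, $T(a_i)=a_i$, and $T(x)=f(x)=(f_1(x),\dots,f_N(x))^\top$ at all other points. Here $S=\{a_1,\dots,a_m\}$.

For any $Y\subseteq\mathcal R^N$, let

$$
B(Y)=\bigcup_{q\ge0}T^{-q}(Y) \tag{3}
$$

be the set of starting points whose sequence meets $Y$. The bad set is $B(S)$. When $p<2$, a coordinate $x_t$ that enters $A_t$ is stuck there forever. We therefore also consider

$$
S^{(k)}=\{x\mid x_t\in A_t\text{ for at least }k\text{ indices }t\},\qquad k=1,\dots,N.
$$

A *cell* is a product $I_1\times\dots\times I_N$, where $I_t$ is a component of $\mathcal R\setminus A_t$. On each cell, $T=f$ is real analytic.

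We use Ax's theorem in the following form [13, Theorem 3].

**(A)** *Let $\ell_1,\dots,\ell_n$, $n\ge1$, be holomorphic in a disc about $0$, vanish at $0$, and be linearly independent over $\mathbb Q$. Then $\mathbb C(\ell_1,\dots,\ell_n,e^{\ell_1},\dots,e^{\ell_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

"Definable" will mean definable with parameters in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This covers every set described by a first-order formula in real variables using $+,\cdot,<$ and $\exp$. In particular, for fixed $m$ and $N$, $T(x)$ is a definable function of $x$, $p$ and the data jointly. We need three standard properties [14,15,20].

**(O1)** *A definable subset of $\mathcal R$ is a finite union of points and intervals.*

**(O2)** *In a definable family of sets, the finite members have bounded cardinality.*

**(O3)** *If $g$ is a definable map on a definable set $X$, then $X$ is a finite disjoint union of connected analytic submanifolds, on each of which $g$ is analytic and of constant rank.*

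Property (O3) is analytic cell decomposition. Constant rank is obtained by decomposing again the lower-dimensional set where the rank drops.

## 3. ANALYSIS OF THE BAD STARTING POINTS

We first show that an infinite preimage imposes an arithmetic condition on $p$.

**Lemma 1.** *If $T^{-1}(b)$ is infinite for some $b\in\mathcal R^N$, then $p\neq1$ and $p$ is an algebraic number of degree at most $N$.*

**Proof.** Put $\lambda=p-1$. By (O3), $T^{-1}(b)$ contains a nonconstant analytic arc $x(\tau)$. Let $V\ne\emptyset$ be the set of indices $t$ for which $x_t(\tau)$ is not constant. Choose the origin of the parameter so that $x_t(0)\notin A_t$ for all $t\in V$. Near $\tau=0$ the functions

$$
u_{it}\ \ (t\in V)\quad\text{and}\quad d_i,\qquad i=1,\dots,m, \tag{4}
$$

are positive, so their logarithms extend holomorphically to a disc about $0$. Along the arc we have

$$
\sum_{i=1}^m y_{it}(a_{it}-b_t)=0\quad(t\in V),\qquad\qquad d_i\,d_i^{\,\lambda}=\sum_{t\in V}u_{it}\,u_{it}^{\,\lambda}+C_i, \tag{5}
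$$

where the constants $C_i$ come from the coordinates outside $V$.

*Step 1: a derivation for each conjugate of $\lambda$.* Let $\Lambda$ be the $\mathbb Q$-span of the functions $\log(z/z(0))$, where $z$ runs through (4). Put $L=\Lambda+\lambda\Lambda$ and $K=\mathbb Q(\lambda)$, and let $K\Lambda\supseteq L$ be the $K$-span of $\Lambda$. Write

$$
n=\dim_{\mathbb Q}L\ge1,\qquad r=\dim_K K\Lambda .
$$

Let $F$ be the field of meromorphic functions generated over $\mathbb C$ by all $e^\ell$, $\ell\in L$. It contains the functions (4), their $\lambda$-th powers, and $x_t$ and $y_{it}$ for $t\in V$. All elements of $L$ are complex linear combinations of $r$ fixed functions. Applying (A) to a basis of $L$ therefore gives

$$
\operatorname{trdeg}_{\mathbb C}F\ge n+1-r .
$$

The $\mathbb C$-linear derivations $\partial:F\to F$ form an $F$-vector space of dimension $\operatorname{trdeg}_{\mathbb C}F$. To each of them we associate the $\mathbb Q$-linear map

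$$
\rho_\partial:L\to F,\qquad \rho_\partial(\ell)=\partial(e^\ell)/e^\ell .
$$

This correspondence is $F$-linear and injective. Hence the maps $\rho_\partial$ form a subspace of dimension at least $n+1-r$ in the $n$-dimensional $F$-space $\operatorname{Hom}_{\mathbb Q}(L,F)$.

Now let $\sigma:K\to\mathbb C$ be any field embedding, and put $\theta=\sigma(\lambda)$. The additive maps $\rho:K\Lambda\to F$ satisfying $\rho(c\ell)=\sigma(c)\rho(\ell)$ for $c\in K$ form an $F$-space of dimension $r$. Each is determined by its restriction to $L$, so the restrictions form a second subspace of $\operatorname{Hom}_{\mathbb Q}(L,F)$, of dimension $r$. The two dimensions add up to more than $n$, so the subspaces share a nonzero element. Thus there is a derivation $\partial\neq0$ such that

$$
\frac{\partial(z^\lambda)}{z^\lambda}=\theta\,\frac{\partial z}{z}\qquad\text{for every }z\text{ in (4)}. \tag{6}
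$$

*Step 2: the derivation is determined by its action on $x$.* Put $\xi_t=\partial x_t$ for $t\in V$, so that $\partial u_{it}/u_{it}=\xi_t/(x_t-a_{it})$. Apply $\partial$ to the second identity in (5). By (6), both sides acquire the factor $1+\theta=\sigma(p)\ne0$. Cancelling it, we obtain

$$
\frac{\partial d_i}{d_i}=\sum_{v\in V}g_{iv}\,\xi_v,\qquad g_{iv}=\frac{u_{iv}^{\,p}}{d_i^{\,p}\,(x_v-a_{iv})}. \tag{7}
$$

If $\xi$ were zero, (6) and (7) would give $\rho_\partial=0$. Hence $\xi\ne0$. Since $y_{it}=w_i\,u_{it}^{\lambda}\,u_{it}^{-1}\,d_i^{-\lambda}$, we also have

$$
\frac{\partial y_{it}}{y_{it}}=\frac{(\theta-1)\,\xi_t}{x_t-a_{it}}-\theta\sum_{v\in V}g_{iv}\,\xi_v . \tag{8}
$$

*Step 3: a polynomial equation for $\theta$.* For $t\in V$ and $j\ge0$, define

$$
\mu_{t,j}=\sum_{i=1}^m\frac{y_{it}(a_{it}-b_t)}{(x_t-a_{it})^j}=\sum_{\alpha\in A_t}\frac{G_{t\alpha}}{(x_t-\alpha)^j},\qquad G_{t\alpha}=(\alpha-b_t)\sum_{i:\,a_{it}=\alpha}y_{it}.
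$$

By (5), $\mu_{t,0}=0$. Some $\alpha\in A_t$ differs from $b_t$, and then $G_{t\alpha}\ne0$ because the $y_{it}$ are positive at $\tau=0$. The Vandermonde determinant shows that not all $\mu_{t,j}$ vanish. Let $j_t\ge1$ be the least $j$ for which $\mu_{t,j}$ is a nonzero element of $F$.

Applying $\partial$ to the identity $\mu_{t,j_t-1}=0$ and using (8), we get

$$
(\theta-j_t)\,\mu_{t,j_t}\,\xi_t-\theta\sum_{v\in V}h_{tv}\,\xi_v=0,\quad t\in V,\qquad
h_{tv}=\sum_{i=1}^m\frac{y_{it}(a_{it}-b_t)\,g_{iv}}{(x_t-a_{it})^{j_t-1}} . \tag{9}
$$

As $\xi\neq0$, the number $\theta$ is a root of

$$
P(X)=\det\big[(X-j_t)\,\mu_{t,j_t}\,\delta_{tv}-X\,h_{tv}\big]_{t,v\in V}\in F[X].
$$

This polynomial does not depend on $\sigma$. Its degree is at most $N$, and

$$
P(0)=\prod_{t\in V}(-j_t\,\mu_{t,j_t})\ne0 .
$$

Consequently $\sigma(\lambda)$ is nonzero and takes at most $N$ values as $\sigma$ varies. It would take infinitely many values if $\lambda$ were transcendental, and it takes exactly $d$ values if $\lambda$ is algebraic of degree $d$. The lemma follows. ∎

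Let $E(m,N)$ be the set of all $p\ge1$ for which some instance with $m$ demand points in $\mathcal R^N$ has an infinite preimage $T^{-1}(b)$. Lemma 1 by itself excludes no rational $p>1$. The next lemma excludes all but finitely many.

**Lemma 2.** *The set $E(m,N)$ is finite. There is an integer $M=M(m,N)$ such that $T^{-1}(b)$ has at most $M$ elements for all $p\notin E(m,N)$, all data and all $b$.*

**Proof.** The sets $T^{-1}(b)$, indexed by $p$, $b$ and the data, form a definable family. Let $M$ be the bound supplied by (O2). Then $p\in E(m,N)$ exactly when there exist data, a point $b$, and $M+1$ distinct points mapped to $b$. This is a first-order condition on $p$, so $E(m,N)$ is definable. By Lemma 1 it is countable, and so contains no interval. By (O1) it is finite. ∎

To handle the exceptional exponents, we prove the Jacobian property needed in [12]. For $p=3$ our proof requires that

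$$
\sum_{i<j}\operatorname{sign}(c-a_{it})\operatorname{sign}(c-a_{jt})\,w_iw_j\,(a_{it}-a_{jt})^2\ne0\qquad\text{for all }t\text{ and all real }c\notin A_t. \tag{10}
$$

For given demand points, (10) holds unless the weight vector lies on one of at most $N(m-1)$ quadrics.

**Lemma 3.** *Let $p\ne2$, and assume (10) if $p=3$. Then $\det f'$ does not vanish identically on any cell.*

**Proof.** Fix a cell $C=I_1\times\dots\times I_N$.

**(a) $1\le p<2$.** In this range $T$ is continuous. Indeed, if $x$ stays bounded and $x_t\to\alpha\in A_t$, then $y_{it}\to\infty$ when $a_{it}=\alpha$, while the other $y_{it}$ stay bounded.

If $I_t$ is bounded, let $Q_t$ be its closure. Otherwise let $Q_t$ be the closed unit interval in $\overline{I_t}$ adjacent to the finite endpoint. Put $Q=\prod Q_t$, and consider the two faces of $Q$ orthogonal to the $t$-th axis. If $I_t$ is bounded, $T_t$ takes two different constant values on these faces. If $I_t$ is unbounded with endpoint $\alpha$, then $T_t=\alpha$ on one face. On the other face $T_t$ is a mean of $A_t$ with positive weights, so by compactness it stays on one side of $\alpha$ at a positive distance.

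In both cases there is an open interval $J_t$ such that $T_t-b_t$ has strictly opposite signs on the two faces whenever $b_t\in J_t$. A continuous map of a box whose components have this sign property has a zero, by the Poincaré–Miranda theorem [21]. The zero lies on no face, and so belongs to $C$. Hence $f(C)\supseteq\prod J_t$, and Sard's theorem gives $\det f'\not\equiv0$ on $C$.

**(b) $p>2$.** For $N=1$ the function $f$ does not depend on $p$, so (a) applies. Let $N\ge2$, and suppose that $\det f'\equiv0$ on $C$. If $p$ is an even integer, $f$ is analytic on the connected set $\mathcal R^N\setminus\{a_1,\dots,a_m\}$. In that case the determinant vanishes on every cell, and we may assume $I_N=(\max A_N,\infty)$. Write $\lambda=p-1$ and $\mathbf i=\sqrt{-1}$.

*Step 1: analytic continuation.* Let $\varepsilon_{it}$ be the sign of $x_t-a_{it}$ on $C$, and let $\Omega=\prod_t\big((\mathbb C\setminus\mathcal R)\cup I_t\big)$. On $\Omega$ the functions $u_{it}=\varepsilon_{it}(x_t-a_{it})$ avoid $(-\infty,0]$. Their principal powers, and the sums $D_i=\sum_tu_{it}^{\,p}$, are therefore holomorphic. The set $\Omega'\subset\Omega$ where no $D_i$ vanishes is connected. We continue $y_{it}=w_iu_{it}^{p-2}D_i^{-\lambda/p}$ along paths in $\Omega'$. The identity $\det f'=0$, with the denominators $s_t^2$ cleared, is preserved.

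We claim that every choice of branches of $\log D_1,\dots,\log D_m$ is reached in this way. No first partial derivative of $D_i$ vanishes in $\Omega$. So it suffices to find a zero of $D_i$ at which all other $D_j$ are nonzero: a small loop around $\{D_i=0\}$ at this point changes $\log D_i$ by $2\pi\mathbf i$ and leaves the other logarithms unchanged.

Take $x_t\in I_t$ for $t\ge2$, and choose $x_1$ so that $u_{i1}=e^{\pi\mathbf i/p}(\sum_{t\ge2}u_{it}^p)^{1/p}$. This is a zero of $D_i$. Let $\Sigma$ be a small connected piece of $\{D_i=0\}$ around it. It is enough to show that no $D_j$ with $j\ne i$ vanishes identically on $\Sigma$. Suppose one does.

If $N=2$, then $\Sigma$ lies in a complex line of nonreal slope through $a_i$. The equation $D_j=0$ makes $u_{j1}/u_{j2}$ constant on $\Sigma$, so this line also passes through $a_j$. But it has only one real point, a contradiction.

If $N\ge3$, we use the fact that the gradients of $D_i$ and $D_j$ are proportional on $\Sigma$. This makes the quotient of $u_{jt}/u_{it}$ by $u_{jv}/u_{iv}$ constant on $\Sigma$ for all $t\ne v$. Any two coordinates vary independently on $\Sigma$, so each $u_{jt}/u_{it}$ is constant. Then $a_j=a_i$, again a contradiction. The claim follows.

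*Step 2: the first $N-1$ coordinates.* Keep $(x_1,\dots,x_{N-1})$ in a small polydisc about a point of $I_1\times\dots\times I_{N-1}$. Put $x_N=R\omega$, with $\omega$ in a small disc about $\mathbf i$, and let $R\to\infty$. By Step 1 we may choose the branches $\log D_i=p\operatorname{Log}u_{iN}+O(R^{-p})$. Then, uniformly,

$$
x_N^{\lambda}\,y_{it}\to\gamma_i\,u_{it}^{\,p-2}\quad(t<N),\qquad\qquad y_{iN}=\frac{\varepsilon_{iN}w_i}{x_N-a_{iN}}+O(R^{-1-p}), \tag{11}
$$

where $\gamma_i=w_i$ if $\varepsilon_{iN}=1$, and $\gamma_i=w_ie^{\pi\mathbf i\lambda}$ otherwise. We show that, for $t<N$, the quotient

$$
\varphi_t(x_t)=\sum_i\gamma_i\,u_{it}^{\,p-2}a_{it}\Big/\sum_i\gamma_i\,u_{it}^{\,p-2}
$$

has a denominator that is not identically zero, and is not constant.

Suppose first that $p$ is not an integer. Then $e^{\pi\mathbf i\lambda}$ is not real, so no nonempty sum of the $\gamma_i$ is zero. The functions $u_{it}^{p-2}$ belonging to distinct values of $a_{it}$ have distinct branch points, and so are linearly independent. Both assertions follow from $|A_t|\ge2$.

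If $p$ is an integer, then $\gamma_i=w_i$ for all $i$, and the denominator is positive on $I_t$. Suppose $\varphi_t\equiv\beta$. Comparing coefficients of the powers of $x_t$ gives

$$
\sum_i w_i\,\varepsilon_{it}^{\,p}\,(a_{it}-\beta)\,H(a_{it})=0\qquad\text{for every polynomial }H\text{ of degree at most }p-2. \tag{12}
$$

For even $p$, the choice $H(a)=a-\beta$ makes this sum positive. For odd $p\ge5$, so does $H(a)=(a-\beta)(c-a)$ with $c\in I_t$. For $p=3$, (12) implies

$$
\Big(\sum_i \varepsilon_{it}w_i\Big)\Big(\sum_i\varepsilon_{it}w_ia_{it}^2\Big)-\Big(\sum_i\varepsilon_{it}w_ia_{it}\Big)^2=0,
$$

and the left side is the sum in (10). Each case is contradictory.

We may therefore choose the polydisc so that each $\varphi_t$ has nonzero denominator and nonzero derivative on it. By (11), $f_t\to\varphi_t$ uniformly there.

*Step 3: the last coordinate.* Put $\nu_j=\sum_i\varepsilon_{iN}w_ia_{iN}^j$, and fix $c\in I_N$.

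If $\nu_0=0$, then $\nu_1=-\sum_iw_i|c-a_{iN}|\ne0$. Expanding (11) in powers of $1/x_N$ gives $s_N=\nu_1x_N^{-2}+O(R^{-3})$ and $\sum_iy_{iN}a_{iN}=\nu_1x_N^{-1}+O(R^{-2})$. Thus $f_N/R\to\omega$.

If $\nu_0\ne0$, put $\beta=\nu_1/\nu_0$ and $\kappa_j=\nu_{j+1}-\beta\nu_j$, so that $\kappa_0=0$. The positive number $\sum_i\varepsilon_{iN}w_i(a_{iN}-\beta)^2(c-a_{iN})$ is a linear combination of $\kappa_0,\kappa_1,\kappa_2$. Hence the least $j$ with $\kappa_j\ne0$ is $1$ or $2$. Since $j<p$, the error term in (11) is negligible, and

$$
R^{\,j}(f_N-\beta)\to(\kappa_j/\nu_0)\,\omega^{-j}.
$$

In either case, after an affine rescaling of its last component, the continued map $f$ converges uniformly as a function of $(x_1,\dots,x_{N-1},\omega)$. The limit has a diagonal Jacobian matrix with nonzero diagonal entries. Derivatives of uniformly convergent holomorphic maps also converge, so $\det f'\ne0$ for large $R$. This contradicts Step 1. ∎

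We can now state the main result. Hausdorff dimension is denoted by $\dim_H$.

**Theorem 4.** *For each $m$ and $N$ there are an integer $M$ and a finite set $E=E(m,N)\subset(1,\infty)$ of algebraic numbers of degree at most $N$ with the following properties. They hold for all positive weights and all distinct demand points with $|A_t|\ge2$, $t=1,\dots,N$.*

*(a) If $p\ge1$ and $p\notin E$, every point has at most $M$ preimages under $T$, and $\dim_HB(Y)=\dim_HY$ for every $Y\subseteq\mathcal R^N$.*

*(b) If $p\geq 1$ and $p\notin E$, at most $mM^q$ starting points reach a demand point within $q$ iterations. In particular, if also $p>2$, the bad set $B(S)$ is countable.*

*(c) If $1\le p<2$ and $p\notin E$, then for $k=1,\dots,N$ the set $B(S^{(k)})$ is a countable union of analytic submanifolds of dimension at most $N-k$, and $\dim_HB(S^{(k)})=N-k$.*

*(d) Let $p\ge1$, $p\ne2$, whether or not $p\in E$, and assume (10) if $p=3$. Then $B(S)$ is a countable union of analytic submanifolds of dimension at most $N-1$.*

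**Proof.** Take $E$ and $M$ from Lemma 2. The description of the elements of $E$ is Lemma 1.

(a) The bound on preimages is Lemma 2. Apply (O3) to $T$ on $\mathcal R^N$. If the rank on some piece were smaller than the dimension of that piece, the constant rank theorem would give an infinite preimage. So $T$ is an immersion on every piece. It follows that $\mathcal R^N$ is a countable union of sets on each of which $T$ is bi-Lipschitz. Hence $\dim_HT^{-1}(Y)\le\dim_HY$ for every $Y$. Iterating and taking the countable union (3), we get $\dim_HB(Y)\le\dim_HY$. Equality holds because $Y\subseteq B(Y)$.

(b) The demand points are fixed by $T$. The starting points in question therefore form the set $T^{-q}(\{a_1,\dots,a_m\})$, which has at most $mM^q$ elements.

(c) The set $S^{(k)}$ is a finite union of affine subspaces of dimension $N-k$, so (a) gives the dimension. Each $T^{-q}(S^{(k)})$ is definable. By (O3) it is a finite union of analytic submanifolds, whose dimensions cannot exceed $N-k$.

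(d) Let $Y$ have empty interior. If $T^{-1}(Y)$ had an interior point, it would contain a nonempty open subset of a cell. By Lemma 3 and analyticity, $\det f'\ne0$ somewhere in this subset. The inverse function theorem would then give an interior point of $Y$. Thus $T^{-1}(Y)$ has empty interior. By induction, so does every definable set $T^{-q}(S)$, and (O3) completes the proof. ∎

For $N\ge2$ the exponent $2$ is exceptional. Indeed, for collinear demand points the Euclidean map sends all of $\mathcal R^N$ into a line, which is incompatible with (a). The next result shows that the exponent $3$ is exceptional too, and that the denumerability asserted in case (c) of [12, Theorem 2] fails there. Part (b) shows that it fails even when the convex hull of the data has full dimension.

**Proposition 5.** *Let $p=3$.*

*(a) For every $N\ge3$ there is an instance with four demand points in which $T$ sends an analytic manifold of dimension $N-2$ to a nonoptimal demand point.*

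*(b) There is an instance with unit weights, whose demand points are the five vertices of a simplex in $\mathcal R^4$, in which $T$ sends a line segment to a nonoptimal demand point.*

**Proof.** Let $\mathbf 1=(1,\dots,1)^\top$. For $p=3$ we have $y_{it}=w_i|x_t-a_{it}|/d_i^2$.

(a) Take $a_1=-3\cdot\mathbf 1$, $a_2=\mathbf 1$, $a_3=2\cdot\mathbf 1$ and $a_4=0$. Choose $\bar x\in(1,2)^N$ with distinct coordinates close to $3/2$, and set

$$
w_1=d_1(\bar x)^2,\qquad w_2=15\,d_2(\bar x)^2,\qquad w_3=6\,d_3(\bar x)^2,\qquad w_4=1 .
$$

On $(1,2)^N$, the gradients of $d_1^3,d_2^3,d_3^3$ have $t$-th components $3(x_t+3)^2$, $3(x_t-1)^2$ and $-3(x_t-2)^2$. These three quadratics are linearly independent, and $\bar x$ has at least three distinct coordinates. So the gradients are independent at $\bar x$. The points near $\bar x$ at which $(d_1,d_2,d_3)$ is proportional to its value at $\bar x$ therefore form an analytic manifold of dimension $N-2$.

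On this manifold, $(w_i/d_i^2)_{i\le3}$ is proportional to $(1,15,6)$. Hence, for each $t$, the sum $\sum_iy_{it}a_{it}$ is a multiple of

$$
-3(x_t+3)+15(x_t-1)+12(2-x_t)=0 ,
$$

and $T(x)=0=a_4$. Finally, $w_1-w_2-w_3$ is close to $15N^{2/3}$, so $w_1>w_2+w_3+w_4$. Thus $W$ decreases from $a_4$ in the direction $-\mathbf 1$.

(b) Let $a_1,\dots,a_4$ be the cyclic shifts of $(-1,2,2,3)^\top$, and let $a_5=0$. The circulant matrix formed by $a_1,\dots,a_4$ has eigenvalues $6$, $-4$ and $-3\pm\mathbf i$, so the five points are affinely independent. For $x=c\,\mathbf 1$ with $2<c<3$, the distances $d_1,\dots,d_4$ are equal. For every $t$ we then have

$$
d_1^2\sum_iy_{it}a_{it}=-(c+1)+2(c-2)+2(c-2)+3(3-c)=0 ,
$$

so $T(x)=a_5$. The directional derivative of $W$ at $a_5$ along $\mathbf 1$ is $4^{1/3}-64/44^{2/3}<0$, so $a_5$ is not optimal. ∎

## 4. CONCLUSIONS

For each problem size, and apart from finitely many algebraic exponents, the $l_p$ Weiszfeld map is finite-to-one for all data with no constant coordinate. For these exponents, the measure-zero statement of Brimberg and Chen sharpens to countability when $p>2$, and to an exact dimension for each number of stuck coordinates when $p<2$. A starting point drawn from any distribution without atoms then almost surely never reaches a demand point, even if the distribution is concentrated on a curve.

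The exponents covered include $p=1$, every transcendental $p$, and every algebraic $p$ of degree greater than $N$. For given $m$ and $N$ they also include all but finitely many rationals, all sufficiently large $p$, and all $p\ne2$ sufficiently close to $1$ or $2$. The examples at $p=3$ show that some exceptions besides the Euclidean one are unavoidable.

Two questions remain open. First, our argument does not list the elements of $E(m,N)$, and we do not know whether it ever contains an exponent other than $2$ and $3$. For a prescribed rational value such as $p=3/2$, the unconditional conclusion is that of Theorem 4(d). Second, for $p=3$ and weights violating (10), we have not proved the dimension bound, or even that the bad set has measure zero.
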